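# Strict Comparison and a Generation Theorem for Integro-Differential Bellman and Isaacs Operators with Couplings on Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parabolic integro-differential Bellman and Isaacs equations with a Neumann condition on a closed convex set. The underlying Lévy-type operators are assumed to admit couplings under which $|x-y|^p$, $p>1$, grows at most at a linear rate. Jumps to infinity are excluded, and Isaacs operators must be dominated by a Bellman operator. We prove a strict comparison principle for bounded viscosity solutions. The coefficients need only be given on a dense set, may be discontinuous and may blow up at the boundary. No Lyapunov function is assumed. We then characterize the resulting semigroups. Under the same restrictions, every pointwise continuous monotone semigroup that satisfies the corresponding two-point estimate solves such an equation, for an operator that is unique almost everywhere. The generator, its couplings and the boundary condition are all conclusions. The characterization fails for $p=1$.

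## 1. Introduction

This article concerns boundary value problems of the form

$$\begin{cases}\partial_tu=Hu&\text{in }(0,T)\times\mathring E,\\ \partial_nu=0&\text{on }(0,T)\times\partial E.\end{cases}\tag{1.1}$$

Here $E\subseteq\mathbb R^d$ is closed and convex, possibly unbounded and with corners, and

$$Hf(x)=\inf_{A\in\mathcal A_x}\ \sup_{(L,I)\in A}\{Lf-I\}.\tag{1.2}$$

Each $I\in\mathbb R$ is a cost, and each $L$ is a *Lévy functional at $x$*:

$$Lf=b\cdot\nabla f(x)+\tfrac12\operatorname{Tr}(aD^2f(x))+\int\big[f(x+z)-f(x)-1_{\{|z|<1\}}z\cdot\nabla f(x)\big]\mu(dz),\tag{1.3}$$

with $a\ge0$ and a Lévy measure $\mu$ carried by $E-x$.

Della Corte, Fuchs, Kraaij and Nendel [11, 12] derive strict comparison principles from couplings of such operators, continuity of the coefficients and a Lyapunov function. In the presence of a boundary, [12] bounds the difference of a sub- and a supersolution by its boundary values. This raises two questions. How much follows from the couplings alone? And which evolutions can the method reach?

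We answer both for the penalization $\Phi(x,y)=|x-y|^p$, $1<p<\infty$, couplings satisfying $\widehat L\Phi\le p\kappa\Phi$, and costs with a bounded modulus $\omega$. We exclude jumps to infinity, which is no restriction when $E$ is compact. Nonconvex operators and semigroups are assumed to be dominated by convex ones.

Theorem 3.5 gives strict comparison for bounded solutions of (1.1), including the boundary condition. Continuity of the coefficients is not required, and the Lyapunov function is constructed from the couplings. The solution operators satisfy the *two-point estimate*: if $f(x)-g(y)\le\alpha|x-y|^p$ for all $x,y$, then

$$S_tf(x)-S_tg(y)\le\alpha e^{p\kappa t}|x-y|^p+\int_0^t\omega(e^{\kappa s}|x-y|)\,ds.\tag{1.4}$$

The main result, Theorem 3.6, says that this estimate characterizes them. Take any monotone semigroup that commutes with constants, satisfies $|S_t0|\le c_0t$ and (1.4), is pointwise continuous at $t=0$, and obeys the two restrictions above. Then its generator exists on all of $C_b^2$ outside one null set, has the form (1.2), and admits couplings. Moreover, the semigroup solves (1.1). Thus couplings are necessary and sufficient for (1.4), and (1.4) forces the Neumann condition. Both theorems also hold for other smooth norms compatible with $E$, which produce oblique conditions.

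The model for Theorem 3.6 is the correspondence between contraction semigroups and maximal monotone operators, due to Kōmura [21] and Crandall and Pazy [10]. For monotone semigroups on function spaces, the representations in [1, 6, 22] start from an infinitesimal regularity assumption on smooth functions. In [7], convex monotone semigroups are shown to be determined by a $\Gamma$-generator and, under further hypotheses, by its values on smooth functions. Kolokoltsov [20] constructs Markov semigroups from Wasserstein-Lipschitz coefficients.

On the side of comparison, nonlocal maximum principles are due to [3, 18], couplings of Lévy measures were introduced in [15], and boundary conditions are treated in [2, 13]. These works assume continuous coefficients. Unlike [12], we do not treat unbounded solutions or nonconvex domains.

Section 2 fixes the setting, Section 3 states the results and Section 4 gives applications and counterexamples. Section 5 constructs optimizers and test functions. The two theorems are proved in Sections 6 and 7, and the couplings are constructed in Appendix A.

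## 2. Preliminaries and general setting

### 2.1. Notation

Let $E\subseteq\mathbb R^d$ be closed and convex, with nonempty interior $U$. Fix $p\in(1,\infty)$ and a norm $N$ that is smooth away from $0$, with $D^2(N^2)>0$ there. Put $\Phi(z)=N(z)^p$ and $\Phi(x,y)=\Phi(x-y)$. The map $\nabla\Phi$ is an odd homeomorphism of $\mathbb R^d$, homogeneous of degree $p-1$, and

$$c|z|^{p-2}\le D^2\Phi(z)\le C|z|^{p-2},\qquad \Phi(a+z)-\Phi(a)-\nabla\Phi(a)\cdot z\ge c(|a|+|z|)^{p-2}|z|^2.\tag{2.1}$$

For $x\in E$, define the cone

$$\Gamma_x=\{\lambda\nabla\Phi(x-y):\lambda>0,\ y\in U\}.$$

It equals $\mathbb R^d$ for $x\in U$ and does not contain $0$ for $x\in\partial E$. The set $\{(x,q):q\in\Gamma_x\}$ is open in $E\times\mathbb R^d$. If $\nabla\Phi(e)\in\Gamma_x$, then $x-se\in U$ for small $s>0$.

**Assumption 2.1.** Every $\Gamma_x$ is convex. In particular, $\overline{\Gamma_x}+\Gamma_x\subseteq\Gamma_x$.

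This is in force throughout. It always holds for the Euclidean norm, where $\Gamma_x$ consists of those $q$ with $q\cdot n>0$ for all outward unit normals $n$ at $x$.

Let $\mathcal D=C_b^2(\mathbb R^d)$, with norm $\|\cdot\|$. We write $f_n\rightharpoonup f$ if $(f_n)$ is bounded in $\mathcal D$ and converges to $f$ in $C^2$ on compact sets. Fix a countable set $\mathcal D_0\subset C_c^2$ such that every $f\in\mathcal D$ is such a limit of elements of $\mathcal D_0$.

We put $(f\oplus g)(x,y)=f(x)+g(y)$ and $(f\ominus g)(x,y)=f(x)-g(y)$. Unless stated otherwise, "maximal at" refers to a global maximum over $E$ or $E^2$. We use the following functions, in any dimension:

- $\rho(z)=|z|^2/(1+|z|^2)$ and $\zeta(z)=(\sin z_i)_i$.
- $\chi_R(z)=\chi(|z|-R)$ for $R\ge1$, where $\chi$ is smooth and nondecreasing, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
- A smooth nondecreasing $\vartheta$ with $0\le\vartheta(s)\le s$, $\vartheta=0$ near $0$, and $\vartheta(s)=s$ for $s\ge1$.

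A *modulus* is a bounded, concave, continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ that is smooth on $(0,\infty)$.

### 2.2. Operators

An *operator on $G\subseteq E$* is a map $H:\mathcal D\to\mathbb R^G$ such that $|H0|\le c_0$ for some constant $c_0$, and such that the maximum principle holds: if $f-g$ is maximal at $x\in G$, then $Hf(x)\le Hg(x)$. When several operators occur, we use a common $c_0$.

An operator $M$ is *convex* if each map $f\mapsto Mf(x)$ is convex. It is *tight* if

$$\limsup_{R\to\infty}M(\lambda\chi_R)(x)\le c_0\qquad(x\in G,\ \lambda>0).$$

We say that $M$ *dominates* $H$ if

$$H((1-\varepsilon)f+\varepsilon g)\le(1-\varepsilon)Hf+\varepsilon Mg\qquad(0<\varepsilon\le1).\tag{2.2}$$

A convex operator dominates itself. In the positively homogeneous case, (2.2) is the domination of Peng [23]. It implies

$$H((1+\varepsilon)f-\varepsilon g)\ge(1+\varepsilon)Hf-\varepsilon Mg,\qquad 2H0-M(-f)\le Hf\le Mf.\tag{2.3}$$

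### 2.3. Viscosity solutions

Let $G$ be a dense subset of $U$. For $x\in E$, set

$$\overline Hf(x)=\lim_{\delta\downarrow0}\ \sup\{Hg(y):y\in G,\ |y-x|+\|g-f\|\le\delta\}\in[-\infty,\infty].$$

Define $\underline H$ in the same way, with an infimum.

**Definition 2.2.** A bounded upper semicontinuous function $u$ on $[0,T)\times E$ is a *subsolution* if the following holds. Whenever $\varphi\in C_b^2(\mathbb R^{1+d})$, $J\subseteq(0,T)$ is an open interval, and $u-\varphi$ is maximal over $J\times E$ at $(t,x)$,

$$\nabla\varphi(t,x)\in\Gamma_x\quad\Longrightarrow\quad\partial_t\varphi(t,x)\le\overline H[\varphi(t,\cdot)](x).$$

A bounded lower semicontinuous function $v$ is a *supersolution* if, at minima of $v-\varphi$,

$$-\nabla\varphi(t,x)\in\Gamma_x\quad\Longrightarrow\quad\partial_t\varphi(t,x)\ge\underline H[\varphi(t,\cdot)](x).$$

A *solution* is both. For the Euclidean norm, this is the usual relaxed form of (1.1).

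## 3. Setup and main results

### 3.1. Concepts of the framework

For $\kappa\in\mathbb R$ and a modulus $\omega$, write

$$\mathcal E_\alpha(x,y)=p\kappa\alpha\Phi(x,y)+\omega(N(x-y)).$$

**Definition 3.1 (Bellman and Isaacs operators).** An operator $H$ on $G$ is *of type $(\kappa,\omega)$* if

$$Hf(x)-Hg(y)\le\mathcal E_\alpha(x,y)\tag{3.1}$$

whenever $\alpha>0$ and $f\ominus g-\alpha\Phi$ is maximal at $(x,y)\in G^2$.

A *Bellman operator* is a convex, tight operator of some type on a dense subset of $U$. An *Isaacs operator* is an operator of some type that is dominated by a Bellman operator on the same set. The two types may differ.

For $x=y$, (3.1) follows from the maximum principle. For $x\ne y$, it is the dual form of a coupling condition.

**Definition 3.2 (Couplings).** Let $L,L'$ be Lévy functionals at $x\ne y$. A *coupling* is a Lévy functional $\widehat L$ at $(x,y)$, with jumps into $E^2$, such that $\widehat L(f\oplus g)=Lf+L'g$. Formula (1.3) defines $\widehat L\Phi\in(-\infty,\infty]$.

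A representation (1.2) *admits $(\kappa,\omega)$-couplings* if, for all $x\ne y$ in $G$ and $A'\in\mathcal A_y$, there is $A\in\mathcal A_x$ with the following property. For each $(L,I)\in A$, there are $(L',I')\in A'$ and a coupling $\widehat L$ of $L,L'$ with

$$\widehat L\Phi\le p\kappa\Phi(x,y),\qquad I'\le I+\omega(N(x-y)).$$

**Proposition 3.3.** *Let $H$ be an operator on $G\subseteq U$ that is dominated by a convex, tight operator. Then $H$ is of type $(\kappa,\omega)$ if and only if it has a representation (1.2) that admits $(\kappa,\omega)$-couplings. If $H$ is convex, each $\mathcal A_x$ can be taken to be a singleton.*

**Definition 3.4 (Bellman and Isaacs semigroups).** A *monotone semigroup* is a semigroup $(S_t)_{t\ge0}$, $S_0=\mathrm{id}$, of order-preserving maps on the space $\mathrm{UC}_b(E)$ of bounded uniformly continuous functions such that

$$S_t(f+k)=S_tf+k\quad(k\in\mathbb R),\qquad|S_t0|\le c_0t,\qquad\lim_{t\downarrow0}S_tf(x)=f(x).$$

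It is *of type $(\kappa,\omega)$* if, for every $\alpha>0$, the inequality $f\ominus g\le\alpha\Phi$ implies

$$S_tf(x)-S_tg(y)\le\alpha e^{p\kappa t}\Phi(x,y)+\int_0^t\omega(e^{\kappa s}N(x-y))\,ds.\tag{3.2}$$

A *Bellman semigroup* is a monotone semigroup of some type that consists of convex maps and is *tight*: for all compact $K\subset U$ and $\lambda>0$,

$$\limsup_{R\to\infty}\ \limsup_{h\downarrow0}\ \sup_K\,h^{-1}S_h(\lambda\chi_R)\le c_0.\tag{3.3}$$

An *Isaacs semigroup* is a monotone semigroup $S$ of some type for which there is a Bellman semigroup $S^+$ with

$$S_t((1-\varepsilon)f+\varepsilon g)\le(1-\varepsilon)S_tf+\varepsilon S_t^+g\qquad(0<\varepsilon\le1).\tag{3.4}$$

Every Bellman operator or semigroup is also an Isaacs one. Tightness is automatic when $E$ is compact.

### 3.2. Comparison principle

**Theorem 3.5 (Strict comparison principle).** *Let $H$ be an Isaacs operator of type $(\kappa,\omega)$. Let $u$ be a subsolution and $v$ a supersolution on $[0,T)\times E$, with $|u|,|v|\le m$ and $m\ge1$.*

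*(a) For each nonempty compact $K\subseteq E$ and $\varepsilon\in(0,\frac12]$, there is a compact set $\widehat K=\widehat K(H,K,\varepsilon,m)\subseteq E$ such that*

$$\sup_{[0,T)\times K}(u-v)\le C\varepsilon+\sup_{\widehat K}\,(u-v)(0,\cdot),\qquad C=C(H,m,T).$$

*(b) If $u(0,\cdot)\ominus v(0,\cdot)\le\alpha\Phi$, then $u(t,x)-v(t,y)$ is at most the right-hand side of (3.2).*

### 3.3. Generation theorem

**Theorem 3.6.**

*(a) Let $H$ be an Isaacs operator of type $(\kappa,\omega)$. For each $f\in\mathrm{UC}_b(E)$ and $T>0$, there is a unique solution $(t,x)\mapsto S_t^Hf(x)$ with initial value $f$. The family $S^H$ is an Isaacs semigroup of the same type. For all $x\in U$ outside a Lebesgue null set and all $f\in\mathcal D$,*

$$\lim_{h\downarrow0}\frac{S_h^Hf(x)-f(x)}h=\overline Hf(x)=\underline Hf(x).\tag{3.5}$$

*(b) Every Isaacs semigroup of type $(\kappa,\omega)$ equals $S^H$ for an Isaacs operator $H$ of that type, defined almost everywhere in $U$.*

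*(c) Identify operators that agree outside a null set. Then $H\mapsto S^H$ is a bijection from Isaacs operators defined almost everywhere onto Isaacs semigroups. It maps Bellman operators onto Bellman semigroups.*

By Proposition 3.3, the generator in (b) has the form (1.2) and admits couplings with the same $\kappa$ and $\omega$. The theorem includes convexity of the solution map for convex $H$, whose stationary analogue is left to future work in [11].

## 4. Applications

### 4.1. Parabolic equations with singular coefficients

Take the Euclidean norm and $p=2$. For $\theta=(\theta_1,\theta_2)$ in an arbitrary product set, let

$$L_\theta f(x)=b_\theta(x)\cdot\nabla f(x)+\tfrac12\operatorname{Tr}(\Sigma_\theta\Sigma_\theta^T(x)D^2f(x))+\int[f(x+z)-f(x)-z\cdot\nabla f(x)]\,\mu_{\theta,x}(dz),$$

with jumps into $E$. Consider

$$Hf=\inf_{\theta_1}\sup_{\theta_2}\{L_\theta f-I_\theta\}+\mathcal H(\nabla f),$$

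where $\mathcal H:\mathbb R^d\to\mathbb R$ is convex and the $I_\theta$ are uniformly bounded with a common modulus.

Suppose that, at each single $x\in G$, the drifts, diffusion coefficients and second moments of $\mu_{\theta,x}$ are bounded in $\theta$. Suppose also that

$$2(b_\theta(x)-b_\theta(y))\cdot(x-y)+|\Sigma_\theta(x)-\Sigma_\theta(y)|_{\rm HS}^2+\int|z-z'|^2\,d\pi_{\theta,x,y}\le2\kappa|x-y|^2$$

for some couplings $\pi_{\theta,x,y}$ of the Lévy measures. This is the monotonicity condition of Gyöngy and Krylov [17], written with couplings. Then $H$ is an Isaacs operator, dominated by the same expression with two suprema. Hence (1.1) is well posed.

For example, on an interval one may take any $\Sigma\in H^1_{\rm loc}(U)$ and any $b$ with $2b'+|\Sigma'|^2\le2\kappa$ as distributions. This allows drifts with a dense set of discontinuities. It also allows $\Sigma=1/x$, $b=1/(6x^3)$ on $[0,\infty)$.

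### 4.2. Spaces with corners

Let $E=[0,\infty)^2$, with reflection directions $(1,a)$ on $\{x_1=0\}$ and $(b,1)$ on $\{x_2=0\}$, where $|ab|<1$. Choose $s,t>0$ with $|a|s<t$ and $|b|t<s$. The points $\pm(0,t)$ and $\pm(s,0)$ lie inside the four sides of the parallelogram

$$\{|z_2-az_1|\le t,\ |z_1-bz_2|\le s\}.$$

Inscribe a smooth, symmetric, positively curved oval touching at these points, and let $N$ be its norm.

Then $\Gamma_x$ is $\{q\cdot(1,a)<0\}$ on the first side of $E$, $\{q\cdot(b,1)<0\}$ on the second, and their intersection at the corner. Thus Definition 2.2 is the oblique derivative problem. Since $D^2(N^2)$ is bounded, the operators of Section 4.1 with uniformly Lipschitz $b_\theta,\Sigma_\theta$ and with $\int|z-z'|^2d\pi_{\theta,x,y}\le C|x-y|^2$ satisfy (3.1) for this norm. Both theorems apply, with no value prescribed at the corner.

### 4.3. Necessity of two restrictions

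*The exponent $p=1$.* On $\mathbb R$, consider Brownian motion and Brownian motion absorbed at $0$. In either case, synchronously coupled copies are ordered martingales, so $\mathbb E|X_t^x-X_t^y|=|x-y|$. Both semigroups are tight and satisfy (3.2) with $p=1$, $\kappa=0$, $\omega=0$. They differ, although their generators agree away from $0$.

*Tightness.* On $\mathbb R$, let

$$S_tf(x)=e^{-t}f\Big(\frac{x}{\sqrt{1+2tx^2}}\Big)+\int_0^te^{-s}f\Big(\frac1{\sqrt{2s}}\Big)ds.$$

This is the flow $\dot x=-x^3$, restarted from $+\infty$ at rate one. It is a linear monotone semigroup of type $(0,0)$. For $f(x)=\sin\log(1+x^2)\in\mathcal D$, the limit in (3.5) exists at no point.

## 5. Construction of optimizers

### 5.1. Perturbed maxima

A function $F$ on $X\subseteq\mathbb R^m$ is *$\eta$-maximal at $z$* if $F-\psi$ is maximal over $X$ at $z$ for some $\psi\in C_b^2$ with $\|\psi\|\le\eta$.

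**Lemma 5.1.**

*(a) Let $B$ be a ball and let $z\in X$ lie in the concentric ball of half the radius. Suppose that $F-\psi$ is maximal over $X\cap B$ at $z$, that $\|\psi\|_{C^2(B)}\le\eta$, and that $\sup_XF\le F(z)+\eta$. Then $F$ is $C\eta$-maximal at $z$, where $C$ depends only on $m$ and the radius.*

*(b) If $F$ is maximal at an interior point $z$ of $X$ and is $C^2$ near $z$, then for each $\eta>0$ it is $\eta$-maximal at all points sufficiently close to $z$.*

*(c) If $f\ominus g-F$ is $\eta$-maximal at $(x,y)$, then $f'\ominus g'-F$ is maximal there for some $f',g'$ with $\|f'-f\|+\|g'-g\|\le C\eta$.*

*(d) If $f\ominus g-\alpha\Phi$ is maximal at $(x,y)$ and $\Lambda>0$, then so is*

$$(f+\Lambda\chi_{2R})\ominus(g+\Lambda\chi_R)-\alpha\Phi$$

*for $R\ge R_0$. Here $R_0$ depends only on bounds for $\|f\|_\infty,\|g\|_\infty,\Lambda,1/\alpha,|x|,|y|$.*

*Proof.* (a) Let $\beta$ be a cut-off supported in $B$ and equal to one on the smaller ball. Then $F-F(z)\le\beta(\psi-\psi(z))+(1-\beta)\eta$, with equality at $z$.

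(b) For any $\eta'>0$, the function $F-\eta'\rho(\cdot-z)$ is concave on a ball around $z$. Apply (a) to it at $z'$, with $\psi$ its linear part at $z'$. The errors in (a) vanish as $z'\to z$.

(c) Use $\rho(a,b)\le\rho(a)+\rho(b)$ and the Taylor bound

$$\psi-\psi(z)\le\nabla\psi(z)\cdot\zeta(\cdot-z)+C\|\psi\|\rho(\cdot-z).\tag{5.1}$$

(d) If $\chi_{2R}(x')>\chi_R(y')$, then $|x'-y'|>R-1$. For large $R$, the term $\alpha\Phi(x',y')$ then outweighs all the others. ∎

The next lemma lets us compare an operator at $x$ with its values along a ray determined by $\nabla f(x)$.

**Lemma 5.2 (Sliding).** *Let $\mathcal B\subset\mathcal D$ be bounded, $Z\subset\mathbb R^d\setminus\{0\}$ compact and $\eta>0$. There is $s_0>0$ with the following property. Suppose $f\in\mathcal B$, $\nabla f(x)=\nabla\Phi(e)$ with $e\in Z$, and $0<s\le s_0$. Put*

$$y=x-se,\qquad g=f(\cdot+se)+\eta\rho(\cdot-y),\qquad\alpha=s^{1-p}.$$

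*Then $f\ominus g-\alpha\Phi$ is maximal over $\mathbb R^{2d}$ at $(x,y)$. Moreover, $\mathcal E_\alpha(x,y)=p\kappa s\Phi(e)+\omega(sN(e))$ tends to $0$ with $s$.*

*Proof.* Put $q=\nabla f(x)=\alpha\nabla\Phi(se)$ and write a competing point as $(x+b+z,y+b)$. By Taylor's formula and Young's inequality,

$$f(x+b+z)-f(x+b)-q\cdot z-\eta\rho(b)\le C|z|\big(1\wedge|z|+1\wedge|b|\big)-\eta\rho(b)\le C_\eta(|z|^2\wedge|z|).$$

For $s\le1$, (2.1) gives

$$\alpha[\Phi(se+z)-\Phi(se)]-q\cdot z\ge c\,s^{-\min(1,p-1)}(|z|^2\wedge|z|).$$

The second bound exceeds the first when $s$ is small. ∎

To adjust a gradient before sliding, we use

$$f^{x,e}=f+(\nabla\Phi(e)-\nabla f(x))\cdot\zeta(\cdot-x).$$

**Lemma 5.3.** *Let $x_0\in U$. There are finitely many $y_j\in U\setminus\{x_0\}$, a function $\Phi^\flat\in C_b^3$ with $0\le\Phi^\flat\le\Phi$ and $\Phi^\flat=\Phi$ near each $x_0-y_j$, and $\delta>0$, such that the following holds. If*

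$$|x-x_0|\le\delta,\qquad\|f\|\le\delta,\qquad\|f_j-\Phi^\flat(\cdot-y_j)\|\le\delta,$$

*then $f-\sum_jt_jf_j$ is maximal at $x$ for some convex weights $t_j$.*

*Proof.* Let $e_{\pm i}$ be the preimage under $\nabla\Phi$ of plus or minus the $i$-th unit vector. Put $y_j=x_0-re_j$ with $r>0$ small. The average of the functions $\Phi(\cdot-y_j)$ is strictly convex and has a nondegenerate minimum at $x_0$.

Let $\Phi^\flat\le\Phi$ be a smooth nondecreasing function of $\Phi$ that vanishes near $0$, equals $\Phi$ on $\{1/k\le\Phi\le k\}$, and is constant near infinity. For large $k$, the average $F$ of the $\Phi^\flat(\cdot-y_j)$ still has a nondegenerate minimum at $x_0$. Its infimum outside any neighborhood of $x_0$ exceeds $F(x_0)$.

Set $t_{\pm i}=\frac1{2d}\pm s_i$. The equation $\sum_jt_j\nabla f_j(x)=\nabla f(x)$ is linear in $s$, with matrix $2r^{p-1}\mathrm{Id}+O(\delta)$ and right-hand side $O(\delta)$. It has a solution $s=O(\delta)$.

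The function $\sum_jt_jf_j-f$ is then $O(\delta)$-close to $F$ in $\mathcal D$. For small $\delta$, it is convex on a fixed ball around $x_0$ and attains its global minimum there. Its critical point $x$ is therefore a global minimizer. ∎

### 5.2. Test function construction

The following form of the Crandall–Ishii lemma uses the construction of [11].

**Lemma 5.4.** *Let $u,-v$ be bounded and upper semicontinuous on $\mathbb R^m$, let $\Psi\in C_b^3(\mathbb R^{2m})$, and let $u\ominus v-\Psi$ be maximal at $\bar z$. For each $\eta>0$, there are $z=(x,y)$ and $f,g\in C_b^2(\mathbb R^m)$ such that*

- *$|z-\bar z|+|(u\ominus v)(z)-(u\ominus v)(\bar z)|\le\eta$;*
- *$u-f$ is maximal at $x$ and $v-g$ is minimal at $y$;*
- *$f\ominus g-\Psi$ is $\eta$-maximal at $z$.*

*All extrema are over the whole space.*

*Proof.* After adding a small multiple of $\rho(\cdot-\bar z)$ to $\Psi$, we may assume that every maximizing sequence converges to $\bar z$. Let $u^\gamma$ and $v_\gamma$ be the sup- and inf-convolutions with kernel $|\cdot|^2/(2\gamma)$. They are bounded and Lipschitz, and $F_\gamma=u^\gamma\ominus v_\gamma-\Psi$ is semiconvex.

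Suppose that $\hat z_\gamma$ maximizes $F_\gamma$ up to $o(1)$, and let $z_\gamma$ be a pair of optimizers in the two convolutions. Then $|z_\gamma-\hat z_\gamma|=O(\sqrt\gamma)$, so $z_\gamma$ is a maximizing sequence for $u\ominus v-\Psi$. Thus both points tend to $\bar z$, and the first assertion holds for $z_\gamma$ when $\gamma$ is small. In particular, $F_\gamma$ attains its maximum for small $\gamma$.

Make this maximum strict by subtracting a translate of $\gamma\rho$. Apply Alexandrov's theorem and Jensen's lemma [9, Theorem A.2 and Lemma A.3], and cut off the small linear perturbation. This yields a point $\hat z=(\hat x,\hat y)$ at which $F_\gamma$ is $C\gamma$-maximal and both convolutions are twice differentiable.

There are $\hat f,\hat g\in C_b^2$ with

$$u^\gamma\le\hat f\le u^\gamma+2\gamma\rho(\cdot-\hat x),\qquad v_\gamma-2\gamma\rho(\cdot-\hat y)\le\hat g\le v_\gamma.$$

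To obtain $\hat f$, use the second-order Taylor polynomial plus $\gamma\rho(\cdot-\hat x)$ near $\hat x$, use a fine mollification of $u^\gamma+\gamma\rho(\cdot-\hat x)$ elsewhere, and glue with a cut-off. The construction of $\hat g$ is symmetric. Then $\hat f\ominus\hat g-\Psi$ is $C\gamma$-maximal at $\hat z$.

Let $z=(x,y)$ be optimizers in the convolutions at $\hat z$. Put $f=\hat f(\cdot-x+\hat x)$ and $g=\hat g(\cdot-y+\hat y)$. We have

$$u\le u^\gamma(\cdot-x+\hat x)+\frac{|x-\hat x|^2}{2\gamma},$$

with equality at $x$. This and its counterpart for $v$ give the second assertion. The third holds for small $\gamma$ because $\|\Psi(\cdot-z+\hat z)-\Psi\|\to0$. ∎

## 6. Proof of the strict comparison principle

### 6.1. Interior estimates

We first prove an analogue of the local boundedness of monotone maps [24]. For later use, we state it for sequences.

Let $M_n$ be convex operators on a dense set $G\subseteq U$, with $|M_n0|\le c_0$. Assume that they have types $(\kappa_n,\omega_n)$ with $\kappa_n$ and $\|\omega_n\|_\infty$ bounded. Put

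$$m_n(x,\lambda)=\sup_{\|f\|\le\lambda}M_nf(x).$$

Call $(M_n)$ *controlled* if, for all compact $K\subset U$ and $\lambda>0$,

$$\limsup_n\ \sup_{K\cap G}m_n(\cdot,\lambda)<\infty,\tag{6.1}$$

$$\limsup_{R\to\infty}\ \limsup_n\ \sup_{K\cap G}M_n(\lambda\chi_R)\le c_0.\tag{6.2}$$

**Lemma 6.1.**

*(a) If $\limsup_n\inf_{B\cap G}m_n(\cdot,\lambda)<\infty$ for every ball $B\subset U$ and every $\lambda$, then (6.1) holds.*

*(b) For a Bellman operator $M$, the constant sequence $M_n=M$ is controlled.*

*Proof.* (a) Fix $x_0\in U$ and take the objects of Lemma 5.3. Let $B_0$ and $B_j$ be small balls around $x_0$ and $y_j$. For $x\in B_0\cap G$ and $y_j'\in B_j\cap G$, set

$$f_j=\Phi^\flat(\cdot-y_j')-\eta\rho(\cdot-x),\qquad g_j=-\Phi^\flat(x-\cdot)+k\rho(\cdot-y_j').$$

Choose $\eta$ and the balls so small that Lemma 5.3 applies and $\Phi^\flat=\Phi$ at $x-y_j'$. The mixed difference

$$\Phi^\flat(x'-y)+\Phi^\flat(x-y')-\Phi^\flat(x'-y')-\Phi^\flat(x-y)$$

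is at most $C(1\wedge|x'-x|)(1\wedge|y'-y|)$. Hence, for $k$ large, $f_j\ominus g_j-\Phi$ is maximal at $(x,y_j')$.

Let $\|f\|\le\lambda$ and $\alpha=\lambda/\delta$. Lemma 5.3, convexity and (3.1) give

$$M_nf(x)\le\max_jM_n(\alpha f_j)(x)\le\max_jm_n(y_j',C\lambda)+C(1+\lambda).$$

Take the infimum over the $y_j'$, and cover $K$ by finitely many balls $B_0$.

(b) By (5.1) and convexity, $m(y,\lambda)$ is bounded by finitely many values of $M$ at $y$. So (a) applies.

Fix $y=y_1'$ above. Lemma 5.1(d) gives, for large $R$ and all $x\in B_0\cap G$,

$$M(f_1+\lambda\chi_{2R})(x)\le\tfrac12M(2g_1)(y)+\tfrac12M(2\lambda\chi_R)(y)+C\le C'.$$

Here $C'$ is independent of $\lambda$. Averaging with $-f_1$ gives $M(\frac\lambda2\chi_{2R})(x)\le C''$, again independently of $\lambda$. Now (6.2) follows by letting $l\to\infty$ in

$$M(\lambda\chi_R)\le(1-l^{-1})M0+l^{-1}M(l\lambda\chi_R).\qquad∎$$

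**Lemma 6.2.** *Let $(M_n)$ be controlled, let $M_n$ dominate $H_n$, and let $|H_n0|\le c_0$. Let $K\subset U$ be compact, $(f_n)$ bounded in $\mathcal D$ and $\psi_n\rightharpoonup0$. Then*

$$\limsup_n\ \sup_{K\cap G}|H_nf_n|<\infty,\qquad\sup_{K\cap G}|H_n(f_n+\psi_n)-H_nf_n|\to0.$$

*Proof.* The first assertion follows from (2.3). Put $\Lambda=\sup_n\|\psi_n\|_\infty$. For large $R$, we have $\psi_n\le(1-\chi_R)\psi_n+\Lambda\chi_R$, with equality on $K$. Hence, on $K\cap G$,

$$M_n\psi_n\le\tfrac12M_n(2(1-\chi_R)\psi_n)+\tfrac12M_n(2\Lambda\chi_R).$$

Convexity gives $M_n\psi\le c_0+\|\psi\|\,|m_n(\cdot,1)|$ for $\|\psi\|\le1$. Together with (6.2), this yields $\limsup_n\sup_{K\cap G}M_n\psi_n\le c_0$. The same holds for any multiple of $(\psi_n)$. By (2.2),

$$H_n(f_n+\psi_n)-H_nf_n\le\varepsilon\Big[-H_nf_n+\tfrac12M_n(2f_n)+\tfrac12M_n(2\psi_n/\varepsilon)\Big].$$

Let $n\to\infty$ and then $\varepsilon\to0$. For the opposite bound, replace $(f_n,\psi_n)$ by $(f_n+\psi_n,-\psi_n)$. ∎

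For the rest of this section, $H$ is an Isaacs operator on $G$, dominated by the Bellman operator $M$. Every statement about $H$ also applies to $M$.

By Lemma 6.2, for $x\in U$ the envelopes $\overline Hf(x)$ and $\underline Hf(x)$ are finite and equal the upper and lower limits of $Hf$ at $x$. The conclusions of that lemma pass to both envelopes.

Use Lemma 5.1(b),(c) to move a maximum to nearby points of $G$, and then apply Lemma 6.2. It follows that both envelopes satisfy the maximum principle in $U$, and that

$$\overline Hf(x)-\underline Hg(y)\le\mathcal E_\alpha(x,y)\tag{6.3}$$

whenever $f\ominus g-\alpha\Phi$ is maximal at $(x,y)\in U^2$ with $x\ne y$.

### 6.2. Lyapunov functions

Call $V\in\mathcal D$ a *Lyapunov function with constant $c$* if $\nabla V(x)\in\Gamma_x$ on $E$ and

$$\limsup_nM(V+\psi_n)(x_n)<c\tag{6.4}$$

for every bounded sequence $(x_n)$ in $G$ and all $\psi_n\rightharpoonup0$. The points $x_n$ may approach $\partial E$. This stability under perturbations will replace continuity of $H$ at the boundary.

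**Proposition 6.3.** *Let $y\in U$ and $0<r\le1$ satisfy $\{N(\cdot-y)\le r\}\subset U$. For $\lambda>0$ and $0<\gamma\le1$, set*

$$V=\lambda\,\theta_\gamma\big(r\vartheta(N(\cdot-y)/r)\big),\qquad\theta_\gamma(s)=1-(1+s)^{-\gamma}.$$

*Then $V$ is a Lyapunov function. If $\gamma$ is small in terms of $y,r,\lambda$, its constant can be taken to be a number $c_1>0$ that depends only on $M$.*

*Proof.* At $x\in\partial E$, $\nabla V(x)$ is a positive multiple of $\nabla\Phi(x-y)$, so it lies in $\Gamma_x$. In this proof, $(\kappa,\omega)$ is the type of $M$.

*Step 1: for each $x\in E$, there is $C_x<\infty$ such that $\limsup_nM(V+\psi_n)(x_n)\le C_x$ whenever $x_n\to x$ and $\psi_n\rightharpoonup0$.*

For $x\in U$, this follows from Lemma 6.2. Let $x\in\partial E$. Choose $R_n\to\infty$ so slowly that $f_n=V+(1-\chi_{2R_n})\psi_n\to V$ in norm, and put $\Lambda=1+\sup_n\|\psi_n\|_\infty$.

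Write $\nabla f_n(x_n)=\nabla\Phi(e_n)$. Then $e_n\to e\ne0$, where $\nabla\Phi(e)=\nabla V(x)$. Apply Lemma 5.2 with $\eta=1$ and a fixed small $s$ for which $x-se\in U$. This $s$ depends only on $V$ and $x$. We obtain $y_n\to x-se$ and $g_n\rightharpoonup g$, where $g$ does not depend on the sequences. By the maximum principle, Lemma 5.1(d) and (6.3),

$$M(V+\psi_n)(x_n)\le M(f_n+\Lambda\chi_{2R_n})(x_n)\le\underline M(g_n+\Lambda\chi_{R_n})(y_n)+C.$$

By Lemma 6.2, the upper limit is at most $\overline Mg(x-se)+C$.

*Step 2: a bound for $MV$.* On $\{N(\cdot-y)\le r\}$, use Lemma 6.2 and note that $V\rightharpoonup0$ as $\gamma\to0$.

Now let $x\in G$ satisfy $\ell=N(x-y)\ge r$. Define $\bar y$, $a$ and $\alpha$ by

$$\bar y=y+\frac r{2\ell}(x-y),\qquad a=\lambda\theta_\gamma'(\ell)\le\frac{\lambda\gamma}{1+\ell},\qquad p\alpha N(x-\bar y)^{p-1}=a.$$

Then $p\alpha\Phi(x,\bar y)\le\lambda\gamma$. Concavity of $\theta_\gamma$, the triangle inequality and convexity of $s\mapsto s^p$ give, for all $x',y'$,

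$$V(x')-V(x)\le a[N(x'-y)-\ell]\le\alpha[\Phi(x',y')-\Phi(x,\bar y)]+a[N(y'-y)-r/2].$$

Choose a smooth $\tilde N\ge N(\cdot-y)$, with equality where $N(\cdot-y)\ge r/4$. Choose a nondecreasing $\beta\in C_b^2(\mathbb R)$ with $\beta(s)=s$ on $[-1,2]$. Put

$$g=\lambda\beta\big(a(\tilde N-r/2)/\lambda\big).$$

Then $V\ominus g-\alpha\Phi$ is maximal at $(x,\bar y)$. Where $g(y')<2\lambda$, this follows from the preceding inequality. Elsewhere it follows from $0\le V\le\lambda$ and $\alpha\Phi(x,\bar y)\le\lambda$. By (6.3),

$$MV(x)\le\underline Mg(\bar y)+|\kappa|\lambda\gamma+\|\omega\|_\infty.$$

The points $\bar y$ lie in a compact subset of $U$. The functions $g$ are bounded in $\mathcal D$, and $g\rightharpoonup0$ as $\gamma\to0$, uniformly in $x$. Thus $\sup_GMV<\infty$, and $\sup_GMV\le c_0+\|\omega\|_\infty+1$ for small $\gamma$.

*Step 3.* Pass to a subsequence with $x_n\to x$. Convexity gives

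$$M(V+\psi_n)\le(1-\varepsilon)MV+\varepsilon M(V+\psi_n/\varepsilon).$$

By Step 1, the upper limit at $x_n$ is at most $(1-\varepsilon)\sup_GMV+\varepsilon C_x$. Let $\varepsilon\to0$. Thus (6.4) holds for every $c>\sup_GMV$. ∎

**Corollary 6.4.** *If $x_n\to x$ in $E$ and $f_n\rightharpoonup f$, then*

$$\limsup_n\overline Hf_n(x_n)\le\overline Hf(x),\qquad\liminf_n\underline Hf_n(x_n)\ge\underline Hf(x).$$

*Proof.* By the definition of the envelopes, it suffices to treat $Hf_n(x_n)$ with $x_n\in G$. Let $V$ be a Lyapunov function with constant $c$. By (2.2), (2.3) and (6.4), for fixed $\varepsilon\in(0,1)$ and large $n$,

$$(1+\varepsilon)H\Big(\frac{f+\varepsilon V}{1+\varepsilon}\Big)(x_n)-\varepsilon c\le Hf_n(x_n)\le(1-\varepsilon)H\Big(\frac{f-\varepsilon V}{1-\varepsilon}\Big)(x_n)+\varepsilon c.$$

Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 6.3. Doubling of variables

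Let $u,v,m$ be as in Theorem 3.5. Let $V\ge0$ be a Lyapunov function with constant $c_1$ such that $\{V\le\lambda\}$ is bounded. For $0<\varepsilon\le\frac12$, we use the weights of [11, 12] and put

$$\tilde u=\frac{u-\varepsilon(V+c_1t)}{1-\varepsilon},\qquad\tilde v=\frac{v+\varepsilon(V+c_1t)}{1+\varepsilon}.$$

Note that

$$\tilde u(t,x)-\tilde v(s,y)\le3m-\tfrac\varepsilon2(V(x)+V(y)).\tag{6.5}$$

**Proposition 6.5.** *Let $A>0$ and $B\ge0$ be smooth on $[0,T]$, with*

$$(A'-p\kappa A)r^p+B'\ge\omega(r)\qquad(r\ge0).\tag{6.6}$$

*Then $\Xi(t,x,y)=\tilde u(t,x)-\tilde v(t,y)-A(t)\Phi(x,y)-B(t)$ satisfies*

$$\sup\Xi\le\max\Big\{\sup_{t=0}\Xi,\ 3m-\frac{\varepsilon\lambda}2\Big\}.$$

*Proof.* Suppose not.

*Optimizers.* Put $\Phi_\sigma=\sigma\vartheta(\Phi/\sigma)$. This function is smooth, satisfies $\Phi-\sigma\le\Phi_\sigma\le\Phi$, and equals $\Phi$ where $\Phi\ge\sigma$. Also, $|D^2\Phi_\sigma(z)|\le C|z|^{p-2}$. By (2.1), $k\Phi-\Phi_\sigma$ is therefore convex for some $k\ge1$ independent of $\sigma$. Let

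$$\Psi_\sigma=A(t)\Phi_\sigma(x-y)+B(t)+\frac{(t-s)^2}\beta+\frac\tau{T-t}+\frac\tau{T-s}.$$

Fix first $\tau>0$ and then $\beta>0$ small. By (6.5) and semicontinuity, for all small $\sigma$ the function $\tilde u(t,x)-\tilde v(s,y)-\Psi_\sigma$ attains its maximum in a fixed compact subset of $((0,T')\times E)^2$, for some $T'<T$.

Outside $[0,T']\times E$, replace $\tilde u$ and $-\tilde v$ by a very negative constant. Truncate $\Psi_\sigma$ from above at a high level and extend it to a nonnegative $C_b^3$ function. The maximum is unchanged.

Apply Lemma 5.4 with $\sigma=\sigma_n\to0$ and $\eta=1/n$. Along a subsequence, we get test functions $\varphi_n$ for $\tilde u$ and $\varphi_n'$ for $\tilde v$ at points

$$(t_n,x_n)\to(\bar t,\bar x),\qquad(s_n,y_n)\to(\bar s,\bar y)$$

of $(0,T')\times E$. Put $f_n=\varphi_n(t_n,\cdot)$ and $g_n=\varphi_n'(s_n,\cdot)$. Then

$$f_n\ominus g_n-A(t_n)\Phi_{\sigma_n}\ \text{ is $o(1)$-maximal over }\mathbb R^{2d}\text{ at }(x_n,y_n).\tag{6.7}$$

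The first-order conditions in time give

$$\partial_t\varphi_n(t_n,x_n)-\partial_s\varphi_n'(s_n,y_n)\ge A'(\bar t)\Phi(\bar x,\bar y)+B'(\bar t)+\frac{2\tau}{T^2}-o(1).\tag{6.8}$$

*The boundary condition.* By (6.7), both $\nabla f_n(x_n)$ and $\nabla g_n(y_n)$ equal $a_n\nabla\Phi(x_n-y_n)+o(1)$, with $a_n\ge0$. Moreover, $\nabla\Phi(x_n-y_n)\in\overline{\Gamma_{x_n}}$, and $\nabla V(x_n)+o(1)\in\Gamma_{x_n}$ for large $n$. The same holds with $x_n$ and $y_n$ exchanged. Assumption 2.1 gives

$$\nabla[(1-\varepsilon)f_n+\varepsilon V](x_n)\in\Gamma_{x_n},\qquad-\nabla[(1+\varepsilon)g_n-\varepsilon V](y_n)\in\Gamma_{y_n}.$$

Thus both viscosity inequalities apply. By the definition of the envelopes, there are $x_n',y_n'\in G$, as close to $x_n,y_n$ as we wish, and $\psi_n,\psi_n'$ tending to $0$ in norm, such that

$$\begin{aligned}(1-\varepsilon)\partial_t\varphi_n(t_n,x_n)+\varepsilon c_1&\le H[(1-\varepsilon)f_n+\varepsilon V+\psi_n](x_n')+o(1),\\(1+\varepsilon)\partial_s\varphi_n'(s_n,y_n)-\varepsilon c_1&\ge H[(1+\varepsilon)g_n-\varepsilon V+\psi_n'](y_n')-o(1).\end{aligned}\tag{6.9}$$

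By Lemma 5.1(b), we can choose these points so that (6.7) also holds at $(x_n',y_n')$.

*Removing the smoothing.* If $\bar x\ne\bar y$, then $\Phi_{\sigma_n}=\Phi$ at $(x_n',y_n')$ for large $n$. So we may replace $\Phi_{\sigma_n}$ by $\Phi$ in (6.7).

If $\bar x=\bar y$, the function $\Phi_{\sigma_n}-k\Phi$ is concave and nonpositive, and its value and gradient at $(x_n',y_n')$ tend to zero. By Lemma 5.1(a), it is $o(1)$-maximal there. So we may replace $\Phi_{\sigma_n}$ by $k\Phi$.

Put $\alpha_n=A(t_n)$ in the first case and $\alpha_n=kA(t_n)$ in the second. Lemma 5.1(c) gives $f_n'=f_n+o(1)$ and $g_n'=g_n+o(1)$ in norm such that $f_n'\ominus g_n'-\alpha_n\Phi$ is maximal at $(x_n',y_n')$. In both cases, (3.1) yields

$$Hf_n'(x_n')-Hg_n'(y_n')\le p\kappa A(\bar t)\Phi(\bar x,\bar y)+\omega(N(\bar x-\bar y))+o(1).\tag{6.10}$$

*Absorbing the errors.* The arguments of $H$ in (6.9) have the forms

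$$(1-\varepsilon)f_n'+\varepsilon(V+o(1))\qquad\text{and}\qquad(1+\varepsilon)g_n'-\varepsilon(V+o(1)).$$

By (2.2), (2.3) and (6.4),

$$\partial_t\varphi_n(t_n,x_n)\le Hf_n'(x_n')+o(1),\qquad\partial_s\varphi_n'(s_n,y_n)\ge Hg_n'(y_n')-o(1).$$

Now (6.8) and (6.10) contradict (6.6). ∎

### 6.4. Proof of Theorem 3.5

Given $K$ and $\varepsilon$, let $\lambda=10m/\varepsilon$, so that $3m-\varepsilon\lambda/2=-2m$. Proposition 6.3, with height $2\lambda$ and small $\gamma$, gives a Lyapunov function with constant $c_1$, with $V\le1$ on $K$, and with $\widehat K=E\cap\{V\le\lambda\}$ compact.

We have $\tilde u\ominus\tilde v\le u\ominus v+3\varepsilon m$ everywhere. For space variables in $K$, we also have $\tilde u\ominus\tilde v\ge u\ominus v-3\varepsilon(m+1+c_1T)$.

(a) Apply Proposition 6.5 with

$$A=\alpha e^{(p|\kappa|+1)t},\qquad B=t\sup_{r\ge0}(\omega(r)-\alpha r^p).$$

As $\alpha\to\infty$, we have $B\to0$. By (6.5) and semicontinuity, the upper limit of $\sup_{t=0}\Xi$ is at most $3\varepsilon m+\sup_{\widehat K}(u-v)(0,\cdot)$. Evaluating $\Xi$ at $x=y\in K$ proves the claim.

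(b) Fix $(t_0,x_0,y_0)$ and $r_0>N(x_0-y_0)$. Put $r(t)=e^{\kappa(t_0-t)}r_0$ and $a=\omega'(r)/(pr^{p-1})$. Solve

$$A'=p\kappa A+a,\quad A(0)=\alpha,\qquad B'=\omega(r)-ar^p,\quad B(0)=0.$$

Concavity of $s\mapsto\omega(s^{1/p})$ gives (6.6) and $B'\ge0$. Since $(Ar^p+B)'=\omega(r)$,

$$A(t_0)r_0^p+B(t_0)=\alpha e^{p\kappa t_0}r_0^p+\int_0^{t_0}\omega(e^{\kappa s}r_0)\,ds.$$

With $K=\{x_0,y_0\}$, Proposition 6.5 gives $\Xi(t_0,x_0,y_0)\le3\varepsilon m$. Let $\varepsilon\to0$ and then $r_0\downarrow N(x_0-y_0)$. ∎

## 7. Proof of the generation theorem

### 7.1. From operators to semigroups

Let $H$ be an Isaacs operator dominated by the Bellman operator $M$. A function $w\in C_b^2(\mathbb R^{1+d})$ is a *classical supersolution* on a relatively open set $O\subseteq[0,T]\times E$ if $\nabla w\in\overline{\Gamma_x}$ on $O$ and $\partial_tw\ge Hw$ at the points of $O$ with $x\in G$.

Such a function satisfies the viscosity condition on $O$. At interior points, this follows from the maximum principle for $\underline H$. At a boundary point, $-\nabla\varphi\in\Gamma_x$ would give $\nabla(w-\varphi)=\lambda\nabla\Phi(x-y)$ for some $y\in U$ and $\lambda>0$. Then $w-\varphi$ decreases towards $y$, so it has no minimum at $x$. Classical subsolutions are defined and treated symmetrically.

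We use the version of Perron's method in [5]. The last assertion below is a duality formula of the kind found in [14].

**Proposition 7.1.** *Every $f\in\mathrm{UC}_b(E)$ is the initial value of a unique solution. If $H$ is a Bellman operator, this solution is the infimum of all classical supersolutions $w$ on $[0,T]\times E$ with $w(0,\cdot)\ge f$.*

*Proof.* Let $\mathcal W$ be the class of supersolutions that are continuous on $[0,T]\times E$ and satisfy $w(0,\cdot)\ge f$. In the Bellman case, keep only the classical ones. Put $W=\inf\mathcal W$, which is upper semicontinuous. The class contains $w_0=\|f\|_\infty+c_0t$.

*Initial values.* Fix $x_0\in E$ and $\varepsilon>0$. In Proposition 6.3, take $\gamma=1$, then $\lambda$ large, and then $y$ close to $x_0$ and $r$ small. This gives a Lyapunov function, with some constant $c$, such that $V(x_0)\le\varepsilon$ and $|f-f(x_0)|\le\varepsilon+V$. By (2.3), the functions

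$$f(x_0)\pm\big(\varepsilon+V+(c+2c_0)t\big)$$

are a classical super- and subsolution. Comparison shows that $W$ is bounded and that $W(0,\cdot)=W_*(0,\cdot)=f$, where $W_*$ is the lower semicontinuous envelope.

*$W_*$ is a supersolution.* Suppose $W_*-\varphi$ is minimal at $z_0=(t_0,x_0)$ and $-\nabla\varphi(z_0)\in\Gamma_{x_0}$. We can choose $w_n\in\mathcal W$ for which the infimum of

$$w_n-\varphi+n^{-1}\rho(\cdot-z_0)$$

is within $n^{-2}$ of $(W_*-\varphi)(z_0)$. For large $n$, these infima are attained at points tending to $z_0$. Apply the supersolution inequality there and pass to the limit using Corollary 6.4.

*$W$ is a subsolution.* Suppose $W-\varphi$ has maximum $0$ over $J\times E$ at $z_0$, that $\nabla\varphi(z_0)\in\Gamma_{x_0}$, and that $\partial_t\varphi>\overline H\varphi$ at $z_0$. Choose $\Lambda>0$ with $\varphi+\Lambda\ge w_0+1$, and set

$$\tilde\varphi=\varphi+\eta\rho(\cdot-z_0)+\Lambda\chi_R(x)+\Lambda\beta(t).$$

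Here $\beta\ge0$ is smooth, vanishes near $t_0$ and equals one outside $J$. By Corollary 6.4, for small $\eta$ and large $R$, $\tilde\varphi$ is a classical supersolution on a neighborhood $O\subset J\times E$ of $z_0$.

Outside $O$, we have $W<\tilde\varphi$. Outside a compact set, $w_0\le\tilde\varphi-1$. By compactness, there are $w_1,\dots,w_k\in\mathcal W$ and $\delta>0$ with

$$\min(w_0,\dots,w_k)\le\tilde\varphi-3\delta\quad\text{outside }O.$$

Then $\min(w_0,\dots,w_k,\tilde\varphi-\delta)$ is a continuous supersolution with initial value at least $f$. It lies below $W$ at $z_0$, which is a contradiction in the general case.

In the Bellman case, mollify the minimum and add a small constant. This gives a smooth concave function $\mathfrak m$ with $\min\le\mathfrak m\le\min+\delta/2$. Its partial derivatives are convex weights, and they vanish for arguments exceeding the minimum by more than $\delta$.

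At each point, $w=\mathfrak m(w_0,\dots,w_k,\tilde\varphi-\delta)$ is touched from above, up to a constant, by the corresponding convex combination. The last function has positive weight only in $O$. The maximum principle, convexity of $H$ and Assumption 2.1 give $w\in\mathcal W$. Again $w(z_0)<W(z_0)$, a contradiction.

Theorem 3.5 now gives $W=W_*$ on $[0,T)\times E$, and uniqueness. ∎

By uniqueness and Theorem 3.5, $S^H$ is a monotone semigroup of type $(\kappa,\omega)$. It preserves $\mathrm{UC}_b(E)$ because each $f$ in this space satisfies $f\ominus f\le\varepsilon+\alpha\Phi$ for suitable $\alpha=\alpha(\varepsilon)$.

We next prove (3.4) with $S^+=S^M$. Let $w$ be a classical supersolution for $M$ with $w(0,\cdot)\ge g$, and let $0<\varepsilon<1$. If $\varphi$ tests $(1-\varepsilon)S_t^Hf+\varepsilon w$ from below, then $\tilde\varphi=(\varphi-\varepsilon w)/(1-\varepsilon)$ tests $S_t^Hf$ from below. If $-\nabla\varphi\in\Gamma_x$, then $-\nabla\tilde\varphi\in\Gamma_x$, and (2.2) gives

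$$\underline H\varphi\le(1-\varepsilon)\underline H\tilde\varphi+\varepsilon\partial_tw\le\partial_t\varphi.$$

So the convex combination is a supersolution. Comparison, followed by the infimum over $w$, proves (3.4). The case $\varepsilon=1$ follows by taking a limit. Taking $H=M$ shows that $S^M$ is convex.

**Lemma 7.2.** *For $f\in\mathcal D$ and $x\in U$, all limit points of $(S_h^Hf(x')-f(x'))/h$ as $h\downarrow0$ and $x'\to x$ lie in $[\underline Hf(x),\overline Hf(x)]$.*

*Proof.* Let $k>\overline Hf(x)$. Choose a ball $B$ around $x$ with $\overline B\subset U$ and $\sup_{\overline B}\overline Hf<k$. Let $0\le\beta\in\mathcal D$ vanish near $x$ and equal one outside $B$. By Lemma 6.2, for small $\eta$ and large $R$, the function

$$g=f+\eta\beta+(2\|f\|_\infty+1)\chi_R$$

satisfies $\overline Hg<k$ on $\overline B$.

For some $t_0>0$, we have $S_t^Hf<g+kt$ on $[0,t_0]\times(E\setminus B)$. If $S_t^Hf-g-kt$ were positive somewhere with $t<t_0$, subtracting $\tau/(t_0-t)$ for small $\tau$ would give a positive maximum in $(0,t_0)\times B$. This contradicts the subsolution inequality. Thus $S_h^Hf\le f+kh$ near $x$ for $h<t_0$. The lower bound is symmetric. ∎

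Applied to $M$, this lemma and (6.2) give (3.3). Hence $S^M$ is a Bellman semigroup and $S^H$ is an Isaacs semigroup. Theorem 3.6(a) is completed by the following analogue of the almost everywhere continuity of monotone maps [25].

**Lemma 7.3.** *For almost every $x\in U$, we have $\overline Hf(x)=\underline Hf(x)$ for all $f\in\mathcal D$.*

*Proof.* By Lemma 6.2, it suffices to treat each $f\in\mathcal D_0$ separately. The function $\ell=\underline Hf$ is lower semicontinuous and locally bounded on $U$. Let $x$ be a Lebesgue point of $\ell$.

Given $\eta>0$, choose a closed ball $Z\not\ni0$ on which $|\nabla\Phi-\nabla f(x)|\le\eta$. Since

$$\int_Z|\ell(x-se)-\ell(x)|\,de\to0\qquad(s\downarrow0),$$

for every small $s$ there is $e\in Z$ with $|\ell(x-se)-\ell(x)|\le\eta$. Apply Lemma 5.2 to $f^{x,e}$ and use (6.3).

Let $\eta\to0$, with $s$ correspondingly small. We obtain $f_k,g_k\rightharpoonup f$ and $y_k\to x$ such that

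$$\ell(y_k)\to\ell(x),\qquad\overline Hf_k(x)\le\underline Hg_k(y_k)+o(1).$$

Lemma 6.2 gives $\overline Hf(x)\le\ell(x)$. ∎

### 7.2. From semigroups to operators

Let $S$ be an Isaacs semigroup of type $(\kappa,\omega)$, dominated by $S^+$. By (3.2), the functions $S_tf$, $t\le1$, are equicontinuous. Thus $S_tf\to f$ locally uniformly on $E$, and the same holds for $S^+$. Put

$$H_h=\frac{S_h-\mathrm{id}}h,\qquad M_h=\frac{S_h^+-\mathrm{id}}h.$$

These maps satisfy the maximum principle and (3.1) on all of $E$, for all functions in $\mathrm{UC}_b(E)$. Their types converge to those of $S$ and $S^+$ as $h\downarrow0$. Moreover, $M_h$ is convex and dominates $H_h$.

The key step turns continuity in time into a linear rate.

**Proposition 7.4.** *For every sequence $h_n\downarrow0$, the sequence $(M_{h_n})$ is controlled on $U$.*

*Proof.* Condition (6.2) is (3.3). By Lemma 6.1(a), it suffices to show the following. Given a ball $B\subset U$ and $\lambda>0$, there is $C$ such that, for every small $h$, some $x^*\in B$ satisfies

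$$M_hf(x^*)\le C\quad\text{for all }\|f\|\le\lambda.$$

Apply Lemma 5.3 at the center $x_0$ of $B$. Shrink $B$ so that $\overline B\subset U$, its radius is at most $\delta$, and $\Phi^\flat(x-y)=\Phi(x-y)$ for $x\in\overline B$ and $y$ near any $y_j$. Put

$$\alpha=2\lambda/\delta,\qquad\Lambda=\|\Phi^\flat\|_\infty+1.$$

By (3.3), we can fix $R$ such that $\chi_R=0$ on $\overline B$ and $M_h(\alpha\Lambda\chi_R)\le c_0+1$ on $\overline B$ for small $h$. Choose a compact set $K\subset E$ containing the $y_j$ such that $\Phi(x,y)\ge\Lambda$ whenever $|x|\le R+1$ and $y\in E\setminus K$.

Let $\varepsilon>0$ be small. The constants in $O(\cdot)$ below are independent of $\varepsilon$ and $h$.

*Step 1: functions with a bounded difference quotient.* Define

$$k_j=\alpha\Lambda\min(1,|\cdot-y_j|/\varepsilon).$$

Choose $\tau>0$ such that $c_0\tau\le\alpha\varepsilon$ and $|S_s^+k_j-k_j|\le\alpha\varepsilon$ on $K$ for $s\le\tau$. For $h\le\tau$, put $l=\lceil\tau/h\rceil$ and

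$$a_j=\frac1l\sum_{i=0}^{l-1}S_{ih}^+k_j,\qquad w_j(x)=\min_{y\in E}\{a_j(y)+\alpha\Phi(x,y)\}.$$

Both functions belong to $\mathrm{UC}_b(E)$. By convexity,

$$M_ha_j\le\frac{S_{lh}^+k_j-k_j}{lh}\le\frac{\alpha\Lambda}\tau+c_0.$$

If $y$ is a minimizer for $w_j(x)$, then $w_j\ominus a_j-\alpha\Phi$ is maximal at $(x,y)$, and $\alpha\Phi(x,y)\le2\|a_j\|_\infty$. Hence (3.1) gives

$$M_hw_j\le C_\varepsilon\quad\text{on }E,\tag{7.1}$$

with $C_\varepsilon$ independent of $h$.

*Step 2: their shape.* Let $x\in E$ with $|x|\le R+1$. In the definition of $w_j(x)$:

- any $y$ with $|y-y_j|\ge\varepsilon$ gives a value at least $\alpha(\Lambda-\varepsilon)$;
- any other $y$ gives at least $\alpha(\Phi^\flat(x-y_j)-O(\varepsilon))$;
- the point $y_j$ gives at most $\alpha(\Phi(x-y_j)+\varepsilon)$.

Also, $w_j\ge-\alpha\varepsilon$ everywhere. Therefore

$$r_j=w_j/\alpha+\Lambda\chi_R-\Phi^\flat(\cdot-y_j)$$

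satisfies $r_j\ge-O(\varepsilon)$ on $E$ and $r_j\le\varepsilon$ on $\overline B$.

For $x\in\overline B$, every minimizer $y$ is within $\varepsilon$ of $y_j$. Thus, up to a constant, $r_j$ is touched from above at $x$, on all of $\overline B$, by

$$\Phi^\flat(\cdot-y)-\Phi^\flat(\cdot-y_j).$$

This function has norm $O(\varepsilon)$.

*Step 3: a common point of contact from below.* Let $x^*$ minimize

$$\sum_jr_j+\sqrt\varepsilon\,|\cdot-x_0|^2$$

over $\overline B$. By Step 2, $|x^*-x_0|^2=O(\sqrt\varepsilon)$.

Fix $j$ and replace each $r_i$, $i\ne j$, by its upper test function at $x^*$. The sum is still minimal at $x^*$. So $r_j$ is touched from below at $x^*$, on $\overline B$, by a function of $C^2(B)$-norm $O(\sqrt\varepsilon)$. By Lemma 5.1(a), $-r_j$ is $O(\sqrt\varepsilon)$-maximal over $E$ at $x^*$.

Now fix $\varepsilon$ small enough. We obtain $f_j$ with $\|f_j-\Phi^\flat(\cdot-y_j)\|\le\delta$ such that $f_j-w_j/\alpha-\Lambda\chi_R$ is maximal at $x^*$.

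For $\|f\|\le\lambda$, apply Lemma 5.3 to $2f/\alpha$. It follows that

$$f-\tfrac12\sum_jt_jw_j-\tfrac12\alpha\Lambda\chi_R$$

is maximal at $x^*$. Convexity and (7.1) give $M_hf(x^*)\le\frac12(C_\varepsilon+c_0+1)$. ∎

Fix $h_n\downarrow0$ and write $H_n=H_{h_n}$. Lemma 6.2, applied to subsequences, shows that for compact $K\subset U$,

$$f_k\rightharpoonup f\quad\Longrightarrow\quad\lim_k\ \limsup_n\ \sup_K|H_nf_k-H_nf|=0.\tag{7.2}$$

The same holds for $M_{h_n}$.

Let $G\subset U$ be countable and dense. Along a subsequence, $H_nf(x)$ and $M_{h_n}f(x)$ converge for all $x\in G$ and $f\in\mathcal D_0$. By (7.2), they converge for all $f\in\mathcal D$. Denote the limits by $H$ and $M$. Then $M$ is a Bellman operator, and $H$ is an Isaacs operator of type $(\kappa,\omega)$ dominated by $M$.

The next lemma is where the boundary condition appears.

**Lemma 7.5.** *Let $x_n\to x$ in $E$ and $f_n\rightharpoonup f$. Then*

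$$\begin{aligned}\nabla f(x)\in\Gamma_x&\ \Longrightarrow\ \limsup_nH_nf_n(x_n)\le\overline Hf(x),\\-\nabla f(x)\in\Gamma_x&\ \Longrightarrow\ \liminf_nH_nf_n(x_n)\ge\underline Hf(x).\end{aligned}$$

*Proof.* First let $x\in U$. By Lemma 6.2, we may take $f_n=f$. Choose $\eta$ and $Z$ as in the proof of Lemma 7.3. For small $s$, choose $e$ in the interior of $Z$ such that $y=x-se\in G$. Put $e_n=(x_n-y)/s$.

Apply Lemma 5.2 to $f^{x_n,e_n}$, and use (3.1) for $H_n$ at $(x_n,y)$. By Lemma 6.2,

$$\limsup_nH_nf^{x,e}(x_n)\le Hg(y)+p\kappa s\Phi(e)+\omega(sN(e)),$$

where $g=f^{x,e}(\cdot+se)+\eta\rho(\cdot-y)$. Let $\eta\to0$, with $s$ correspondingly small. The first assertion follows from (7.2) and Corollary 6.4.

Now let $x\in\partial E$ and $\nabla f(x)=\nabla\Phi(e)\in\Gamma_x$. Then $e\ne0$ and $y=x-se\in U$ for small $s$. Apply Lemma 5.2 directly to $f_n$ at $x_n$. The resulting points tend to $y$, so the interior case gives

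$$\limsup_nH_nf_n(x_n)\le\overline H\big[f(\cdot+se)+\eta\rho(\cdot-y)\big](y)+p\kappa s\Phi(e)+\omega(sN(e)).$$

Let $\eta,s\to0$ as before and use Corollary 6.4.

For the second assertion, apply the same argument to $f\mapsto-H_n(-f)$. This transformation preserves the type and the conclusions of Lemma 6.2 and Corollary 6.4, which are all that we used. ∎

### 7.3. Proof of Theorem 3.6(b) and (c)

Let $u(t,x)=S_tf(x)$ with $f\in\mathrm{UC}_b(E)$. Its semicontinuous envelopes $u^*$ and $u_*$ both equal $f$ at time zero. We argue as in [4].

Suppose $u^*-\varphi$ has maximum $0$ over $J\times E$ at $(t,x)$. Choose $(t_n,x_n)\to(t,x)$ with $(u-\varphi)(t_n,x_n)\ge-h_n^2$. The semigroup property and monotonicity give

$$\varphi(t_n,x_n)-h_n^2\le S_{h_n}[\varphi(t_n-h_n,\cdot)](x_n).$$

Consequently,

$$\partial_t\varphi(t,x)\le\limsup_nH_n[\varphi(t_n-h_n,\cdot)](x_n).$$

By Lemma 7.5, $u^*$ is a subsolution. Symmetrically, $u_*$ is a supersolution. Comparison yields $u^*\le S_t^Hf\le u_*$, so $S=S^H$. Likewise, $S^+=S^M$.

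By part (a), $H_h$ and $M_h$ converge as $h\downarrow0$ on a common set of full measure. Their limits are an Isaacs operator $H^*$ of type $(\kappa,\omega)$ and a Bellman operator that dominates it. By (3.5),

$$\underline H\le\underline{H^*}\le\overline{H^*}\le\overline H.$$

Every solution for $H^*$ is thus a solution for $H$, and $S=S^{H^*}$. If $S$ is a Bellman semigroup, take $S^+=S$; then $H^*$ is a Bellman operator. This proves (b).

The same inequalities between envelopes hold when an operator is restricted to a dense subset, so restriction does not change its semigroup. Hence $H\mapsto S^H$ is well defined modulo null sets. It is injective by (3.5), because $\underline H\le H\le\overline H$ wherever $H$ is defined. This proves (c). ∎

## Appendix A. Construction of the couplings

We prove Proposition 3.3. Min–max representations without couplings appear in [16], and a duality theorem for two Lévy generators with quadratic cost appears in [19].

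We use Courrège's theorem [8] in the following pointwise form. Let $z$ be an interior point of a closed set $X\subseteq\mathbb R^m$. Let $L$ be linear on $C_b^2(\mathbb R^m)$, with $LF\le0$ whenever $F$ is maximal over $X$ at $z$, and with $L\chi_R\to0$. Then $L$ is a Lévy functional at $z$ with jumps into $X$. The condition $L\chi_R\to0$ removes the killing term. It also extends the representation from compactly supported functions, since $|L(\chi_RF)|\le\|F\|_\infty L\chi_R$ for large $R$.

*Sufficiency.* Suppose $f\ominus g-\alpha\Phi$ is maximal at $(x,y)$, $x\ne y$. Then $Lf-L'g\le\alpha\widehat L\Phi$ for every coupling. For the pairs in Definition 3.2, it follows that

$$Lf-I\le L'g-I'+\mathcal E_\alpha(x,y).$$

Taking suprema and then infima gives (3.1).

*The representation.* Let $M$ be convex and tight and dominate $H$. Let $\mathcal C_x$ be the set of convex functionals $P$ on $\mathcal D$ that satisfy the maximum principle at $x$ and

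$$Hf(x)\le Pf\le Mf(x).$$

Every convex $Q:\mathcal D\to(-\infty,\infty]$ with $Q\ge H(\cdot)(x)$ has a minorant in $\mathcal C_x$, namely

$$Pf=\inf\big\{(1-\varepsilon)Qf_1+\varepsilon Mg(x):\ 0\le\varepsilon\le1,\ f-(1-\varepsilon)f_1-\varepsilon g\text{ is maximal at }x\big\}.$$

Here $0\cdot\infty=0$, and the lower bound for $P$ follows from (2.2). Taking $Q$ equal to $Hf_0(x)$ at $f_0$ and infinite elsewhere shows that $Hf_0(x)=\min_{P\in\mathcal C_x}Pf_0$.

Let $A(P)$ be the set of pairs $(L,I)$ with $L$ linear and $L-I\le P$. By the Hahn–Banach theorem, $P$ is the supremum of these minorants. Testing $L-I\le P$ on large multiples of a function shows that $L$ satisfies the maximum principle and that $L\chi_R\to0$. So $L$ is a Lévy functional, and (1.2) holds with $\mathcal A_x=\{A(P):P\in\mathcal C_x\}$.

If $H$ is convex, it is tight because $H\le M$. We may then take $M=H$, and $\mathcal C_x$ is a singleton.

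*The couplings.* Assume (3.1). Fix $x\ne y$ and $P'\in\mathcal C_y$. The functional

$$Qf=\inf\{P'g+\mathcal E_\alpha(x,y):\alpha>0,\ f\ominus g-\alpha\Phi\text{ is maximal at }(x,y)\}$$

is convex and at least $Hf(x)$. Choose $P\in\mathcal C_x$ with $P\le Q$, and let $(L,I)\in A(P)$. Put $I'=I+\omega(N(x-y))$. For $F\in C_b^2(\mathbb R^{2d})$, define

$$\mathfrak q(F)=\inf\{Lf+P'g+p\kappa\alpha\Phi(x,y):\alpha>0,\ F-f\oplus g-\alpha\Phi\text{ is maximal at }(x,y)\}.$$

Admissible triples exist: apply (5.1) to $F-\tilde\Phi$, where $\tilde\Phi\in C_b^2$, $\tilde\Phi\le\Phi$, and $\tilde\Phi=\Phi$ near $(x,y)$. The inequality $L-I\le Q$ gives $\mathfrak q(0)\ge-I'$. Since $\mathfrak q$ is convex, it is finite everywhere. By Hahn–Banach, there is a linear functional

$$\widehat L\le\mathfrak q-\mathfrak q(0).$$

It has the following properties.

1. If $F$ is maximal at $(x,y)$, then $\mathfrak q(F)\le\mathfrak q(0)$. Hence $\widehat LF\le0$.
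2. Since $\mathfrak q(f\oplus0)=\mathfrak q(0)+Lf$, the first marginal of $\widehat L$ is $L$.
3. Letting $\alpha\downarrow0$ gives $\mathfrak q(0\oplus g)\le P'g$. Hence the second marginal $L'$ satisfies $(L',I')\in A(P')$.
4. If $F\le\Phi$ with equality at $(x,y)$, then $\mathfrak q(\alpha F)\le P'0+p\kappa\alpha\Phi(x,y)$. Letting $\alpha\to\infty$ gives $\widehat LF\le p\kappa\Phi(x,y)$.

On $\mathbb R^{2d}$ we have $\chi_{2R+2}\le\chi_R\oplus\chi_R$. Properties 1–3 therefore imply $\widehat L\chi_R\to0$, so $\widehat L$ is a coupling of $L$ and $L'$. Finally, apply property 4 to functions $F_k\uparrow\Phi$ that equal $\Phi$ near $(x,y)$. Monotone convergence gives $\widehat L\Phi\le p\kappa\Phi(x,y)$. ∎
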